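\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mset}{\mathbf{M}}
\newcommand{\graph}{\mathbf{G}}
\newcommand{\reels}{\mathbb{R}}
\newcommand{\jsr}{\hat\rho}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\ext}[1]{{\wedge^{#1}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Shears and the boundedness of constrained switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time linear switching systems that are constrained by an automaton and whose constrained joint spectral radius equals one. We prove that such a system can be unbounded only if the homogeneous polynomial identities of its cycle products allow a \emph{shear}, which is a Jordan block lying over an idempotent and invisible to traces. The shear can be found on every unavoidable set of nodes, using only cycles that are almost idempotent modulo the radical.

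The resulting sufficient condition for boundedness is strictly weaker than the nodal irreducibility condition of Philippe, Millerioux and Jungers, and than the non-resonance condition of Chitour, Mason and Sigalotti. It is also necessary when the eigenvalues of the cycle products have a gap below modulus one. A coarser version is decidable for rational matrices, and is the weakest sufficient condition that depends only on the identities of the cycle products. A still coarser one covers the theorem of Philippe, Millerioux and Jungers and is checked in polynomial time for rational matrices.
\end{abstract}

\section{Introduction}

A \emph{discrete-time linear switching system} on a finite set $\mset=\{A_1,\dots,A_N\}\subset\reels^{n\times n}$ evolves according to
$$x_{t+1}=A_{\sigma(t)}x_t,\qquad \sigma(t)\in\{1,\dots,N\}.$$
In many models only some sequences of modes may occur. We describe them by a finite, strongly connected, directed graph $\graph(V,E)$ whose edges $(v,w,\sigma)$ are labeled by modes. In the \emph{constrained switching system} $S(\graph,\mset)$, the admissible sequences are those read along the paths of $\graph$. \emph{Arbitrary switching} corresponds to a single node with one loop per mode.

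For a path $p$ with successive labels $\sigma(1),\dots,\sigma(t)$, put $A_p=A_{\sigma(t)}\cdots A_{\sigma(1)}$ and $|p|=t$. The system is \emph{bounded} if $\sup_p\|A_p\|<\infty$. Its \emph{constrained joint spectral radius} \cite{Dai} is
$$\jsr(S)=\lim_{t\to\infty}\max_{|p|=t}\|A_p\|^{1/t}.$$
The system is bounded if $\jsr(S)<1$ and unbounded if $\jsr(S)>1$. Both behaviours occur when $\jsr(S)=1$, and this is the case we study. Boundedness is undecidable for rational matrices in general \cite{BT}, which motivates the search for structural conditions.

Under arbitrary switching the classical condition is \emph{irreducibility}, the absence of a common invariant subspace other than $\{0\}$ and $\reels^n$ \cite{Bar,BW,Jun}. Philippe, Millerioux and Jungers extended it to automata. They call a node irreducible if the products along the cycles on that node form an irreducible set. A set of nodes is \emph{unavoidable} if it meets every cycle. A system is \emph{linearly connected} if every ordered pair of nodes is joined by a path with a non-zero product.

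\begin{theorem}[\cite{PMJ}, Theorem 2.2]\label{thm:pmj}
A linearly connected system with $\jsr(S)=1$ and with an unavoidable set of irreducible nodes is bounded.
\end{theorem}

They verify the structural hypotheses by enumerating exponentially many products, and ask for a polynomial time verification. Cicone, Guglielmi and Protasov \cite[Theorem 1]{CGP} prove boundedness under a related notion of irreducibility for systems on graphs, which forces every node to be irreducible.

For reducible systems, the closest results concern arbitrary switching with $\jsr(S)=1$. Chitour, Mason and Sigalotti \cite{CMS} showed that an unbounded system has two irreducible diagonal blocks in \emph{resonance}: one switching sequence keeps both from decaying. Protasov and Jungers \cite{PJ} showed that resonance is not sufficient, even generically. They also treated two blocks having dominant products with a unique and simple leading eigenvalue. In that case the system is unbounded exactly when a common dominant product has a non-trivial Jordan block at its leading eigenvalue. For integer matrices, unboundedness is likewise witnessed by a Jordan block of a single product \cite{MZ}. It is then decidable \cite{Jac,MS}, in polynomial space \cite{AGLSW}, and in polynomial time if the entries are nonnegative \cite{JPB}.

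For general real matrices, such a witness need not exist among the products, or even among their limits. Limit products were studied by Guglielmi and Zennaro \cite{GZ}, and we claim no novelty for the following example.

\begin{example}\label{ex:limit}
By \cite{BM}, there is a pair $B_1,B_2$ with joint spectral radius one all of whose products have spectral radius less than one. Let $J=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $A_i=B_i\otimes J$, with arbitrary switching. Then $\|A_p\|=\|B_p\|\,\|J^{|p|}\|$, so $\jsr(S)=1$ and $S$ is unbounded. If a sequence of products $A_p$ converges while $|p|\to\infty$, then $B_p\to0$ and the limit is nilpotent. Hence every product, and every limit of products, has spectral radius less than one.
\end{example}

We show that a Jordan block can nevertheless always be found, once limits are replaced by solutions of the polynomial identities that the products satisfy. This needs no hypothesis of irreducibility, invertibility, dominance or integrality.

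The paper is organized as follows. Section \ref{sec:main} presents our sufficient condition for boundedness when $\jsr(S)=1$. It removes linear connectivity from Theorem \ref{thm:pmj}, and replaces irreducibility by the absence of a \emph{resonant shear}. The proof is in Subsection \ref{sub:proof}. Subsection \ref{sub:dec} shows that two coarser conditions, both still weaker than that of Theorem \ref{thm:pmj}, are decidable for rational matrices, one of them in polynomial time. Subsection \ref{sub:cms} gives the comparison with \cite{CMS}. Section \ref{sec:conv} contains two converse results: necessity under a spectral gap, and optimality among conditions that depend only on identities.

\subsection*{Notations}

We write $E^*_{v,w}$ for the set of non-empty paths from $v$ to $w$. A cycle in $E^*_{v,v}$ is \emph{simple} on $v$ if it visits $v$ only at its two ends. The cycle products at $v$ form the semigroup $\Sigma_v=\{A_c:c\in E^*_{v,v}\}$. If $\jsr(S)=1$, all of them have spectral radius at most one.

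Norms are Euclidean, or induced by the Euclidean norm. For a bounded set $F$ of matrices, $\jsr(F)$ is its joint spectral radius. The $j$th exterior power of $A$ is $\ext{j}A$. Its norm is the product of the $j$ largest singular values of $A$, with $\|\ext{0}A\|=1$ and $\|\ext{j}A\|=0$ for $j>n$. The non-zero singular values of an idempotent are at least one, so
\begin{equation}\label{eq:idem}
\|Q\|\le\|\ext{r}Q\|\quad\text{for every idempotent $Q$ of rank $r\geq1$.}
\end{equation}

An \emph{identity} of a set $Y\subset\reels^{n\times n}$ is a homogeneous polynomial in the matrix entries that vanishes on $Y$. We let $Z(Y)$ be the set of real matrices at which all the identities of $Y$ vanish. It is the real Zariski closure of $\reels Y$, and it lies in the span of $Y$. Note that $Z(\emptyset)=\emptyset$. Fixing one factor at a time gives
\begin{equation}\label{eq:prod}
Z(Y)\,Z(Y')\subset Z(YY').
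\end{equation}
In particular, $Z(Y)$ is a semigroup whenever $Y$ is.

\section{Generalizing nodal irreducibility to reducible nodes}\label{sec:main}

The span $\alg_v$ of $\Sigma_v$ is an algebra, which need not contain $I$. Its \emph{radical} is
$$\rad_v=\{X\in\alg_v:\ \tr(XA)=0\text{ for all }A\in\alg_v\}.$$
As recalled in Lemma \ref{lem:rad}, it consists of the elements whose irreducible diagonal blocks all vanish. In particular $\rad_v=\{0\}$ at an irreducible node.

\begin{definition}[Shear]
A \emph{shear} at the node $v$ is a matrix $P+X$ with
$$P=P^2\in\alg_v,\qquad X=PXP\in\rad_v,\qquad X\ne0.$$
\end{definition}

A shear vanishes on $\Ker P$ and acts on $\im P$ as a unipotent map other than the identity, so its powers are unbounded. However, it is only a linear combination of cycle products. The next definition ties it more closely to the dynamics.

\begin{definition}[Algebraic and resonant shears]
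For $\delta>0$, let $\Sigma_v(P,\delta)$ be the semigroup generated by the matrices $A\in\Sigma_v$ with $\dist(A,P+\rad_v)<\delta$. A shear $P+X$ at $v$ is
\begin{itemize}
\item \emph{algebraic} if $P+X\in Z(\Sigma_v)$;
\item \emph{resonant} if $P+X\in Z(\Sigma_v(P,\delta))$ for every $\delta>0$.
\end{itemize}
\end{definition}

At any node we therefore have
\begin{equation}\label{eq:chain}
\text{irreducible}\ \Rightarrow\ \text{no shear}\ \Rightarrow\ \text{no algebraic shear}\ \Rightarrow\ \text{no resonant shear}.
\end{equation}
The weakest of these properties is enough for boundedness.

\begin{theorem}\label{thm:main}
Let $S(\graph(V,E),\mset)$ have an unavoidable set of nodes at which there is no resonant shear. If $\jsr(S)=1$, then $S$ is bounded.
\end{theorem}

By \eqref{eq:chain}, this contains Theorem \ref{thm:pmj}. Multiplying $\mset$ by a positive scalar does not change the sets $Z(\Sigma_v)$, so we also get a statement without normalization.

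\begin{corollary}\label{cor:nondef}
Let $S$ have an unavoidable set of nodes at which there is no algebraic shear. If $\jsr(S)>0$, there is a constant $K$ such that $\|A_p\|\le K\jsr(S)^{|p|}$ for all paths $p$.
\end{corollary}

\begin{example}\label{ex:strict}
Let $U$ be the plane rotation by an angle $\alpha\notin\pi\mathbb{Q}$, and let $D=\mathrm{diag}(1,0)$. Consider arbitrary switching on
$$A_1=\begin{pmatrix}U&0\\0&U\end{pmatrix},\qquad A_2=\begin{pmatrix}D&I\\0&0\end{pmatrix}.$$
Here $\jsr(S)=1$ and the only node $v$ is reducible. The two diagonal blocks are irreducible, and they are in resonance along the constant sequence $1,1,\dots$. The first block has no dominant product, since $DU^k$ has the eigenvalue $\cos k\alpha$. So the criteria of \cite{PMJ,CGP,CMS,PJ} quoted above do not apply. There is even a shear, namely $I+(A_2-A_2^2)$.

In every product, one of the two blocks of the right column is zero. This is expressed by quadratic identities, so it holds throughout $Z(\Sigma_v)$. Suppose that $P+X$ is an algebraic shear. Then $X$ is supported on the upper right block, and $PXP\neq0$ forces the lower right block of $P$ to be non-zero. Hence $P+X$ and its square $P+2X$ both have a zero upper right block, which gives $X=0$. So there is no algebraic shear, and Theorem \ref{thm:main} applies.
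\end{example}

Thus the second implication in \eqref{eq:chain} is strict. The set $\{I\}$ with $n\geq2$ shows that the first is strict, and Example \ref{ex:last} will do so for the third.

\subsection{The proof of Theorem \ref{thm:main}}\label{sub:proof}

We need four lemmas. The first collects classical facts. Its trace argument goes back to Burnside (see \cite{RR}).

Given a semigroup $\Sigma\subset\reels^{n\times n}$, choose an orthonormal basis in which it is block upper triangular with irreducible diagonal blocks. For any matrix $A$ of this triangular shape, let $\bar A$ be its block diagonal part. The map $A\mapsto\bar A$ is linear and multiplicative, and it preserves characteristic polynomials.

\begin{lemma}\label{lem:rad}
Let $\alg$ be the span of $\Sigma$, and let $\rad=\{X\in\alg:\tr(XA)=0\text{ for all }A\in\alg\}$.
\begin{enumerate}
\item[(a)] $\rad=\{X\in\alg:\bar X=0\}$.
\item[(b)] If all matrices in $\Sigma$ have spectral radius at most one, then $\{\bar A:A\in\Sigma\}$ is bounded.
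\item[(c)] For $A\in\alg$ and bounded $F\subset\alg$, we have $\|\ext{j}\bar A\|\le\|\ext{j}A\|$ and $\jsr(\ext{j}F)=\jsr(\ext{j}\bar F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\bar X=0$, then $\tr(XA)=0$ for all $A\in\alg$. Conversely, $\rad$ is an ideal, and each $X\in\rad$ is nilpotent because $\tr X^k=0$ for $k\ge2$. An algebra of nilpotent matrices has a non-zero common kernel. On each diagonal block, the common kernel of $\rad$ is therefore non-zero and invariant, so it is the whole block.

(b) Take a basis $B_1,\dots,B_d$ of $\alg$ inside $\Sigma$. By (a), both $\|\bar A\|$ and $\max_i|\tr(AB_i)|$ are norms on $\alg/\rad$. The second is at most $n$ on $\Sigma$.

(c) Group the standard basis vectors of $\ext{j}\reels^n$ by the sum of the block indices of their factors. Then $\ext{j}A$ is block triangular, with block diagonal part $\ext{j}\bar A$. This gives the inequality. The equality holds because the joint spectral radius of a bounded block triangular set is the largest of those of its diagonal blocks \cite{BW,Jun}.
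\end{proof}

The second lemma is a variant of the non-resonance argument of \cite{CMS}.

\begin{lemma}\label{lem:rankone}
Let $F$ be a bounded set of square matrices with $\jsr(F)\le1$ and $\jsr(\ext{2}F)<1$. Then the products of matrices of $F$ are uniformly bounded.
\end{lemma}

\begin{proof}
We use induction on the dimension. If $F$ is irreducible, apply Lemma \ref{lem:rad}(b). Otherwise, write its elements as $\left(\begin{smallmatrix}B&C\\0&D\end{smallmatrix}\right)$. The second exterior power is block triangular, with diagonal blocks $\ext{2}B$, $B\otimes D$ and $\ext{2}D$. Using the induction hypothesis, we find $K\ge1$ and $0<\theta<1$ such that all products of $B$'s and all products of $D$'s have norm at most $K$, and
$$\|B_t\cdots B_1\|\,\|D_t\cdots D_1\|\le K\theta^t$$
for every sequence of $t\geq 0$ elements of $F$.

The upper right block of a product of length $T$ is $\sum_{t=1}^T B_T\cdots B_{t+1}C_tD_{t-1}\cdots D_1$. Put $a_t=\|B_T\cdots B_{t+1}\|\,\|D_{t-1}\cdots D_1\|$. For $s<t$,
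$$a_sa_t\le K^4\,\|B_{t-1}\cdots B_{s+1}\|\,\|D_{t-1}\cdots D_{s+1}\|\le K^5\theta^{t-s-1},$$
and also $a_t^2\le K^4$. If $a_{t_0}$ is the largest of the $a_t$, then $a_t^2\le a_ta_{t_0}\le K^5\theta^{|t-t_0|-1}$ for all $t$. Hence $\sum_ta_t$ is bounded independently of $T$.
\end{proof}

In the last two lemmas, an \emph{algebraic semigroup} is a semigroup of real matrices that is the zero set of a family of polynomials.

\begin{lemma}\label{lem:proj}
For every algebraic semigroup $Z$ there is $\eta\in(0,1/2)$ with the following property. Let $W\in Z$ have all its eigenvalue moduli in $[0,\eta]\cup[1/2,1]$, and let $\Pi$ be its spectral projector for the eigenvalues of modulus at least $1/2$. Then $\Pi\in Z$.
\end{lemma}

\begin{proof}
By Hilbert's basis theorem, $Z$ is defined by polynomials of degree at most some $d\ge1$. Take $\eta=3^{-d}$, and let $f$ be one of these polynomials. Expanding $W^j=W^j\Pi+W^j(I-\Pi)$ by means of the Jordan form gives
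$$0=f(W^j)=f(W^j\Pi)+g(j).$$
For all $j\ge0$, the term $f(W^j\Pi)$ is a fixed linear combination of sequences $j^a\mu^j$ with $|\mu|\ge2^{-d}$. For $j\ge n$, the term $g(j)$ is a fixed linear combination of such sequences with $0<|\mu|\le\eta$. Distinct sequences $j^a\mu^j$ with $\mu\ne0$ are linearly independent on $j\geq n$. So the first combination is identically zero, and $j=0$ gives $f(\Pi)=0$.
\end{proof}

\begin{lemma}\label{lem:group}
Let $Z\subset\alg_v$ be an algebraic semigroup and let $P\in Z$ be a non-zero idempotent. Suppose that there are matrices $H_k=PH_kP$ in $Z$ with $\bar H_k\to\bar P$ and $\|H_k\|\to\infty$, where bars refer to $\Sigma_v$. Then $Z$ contains a shear $P+X$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of matrices $A=PAP$ in $Z$ that are invertible on $\im P$. It is a Zariski closed submonoid of $\mathrm{GL}(\im P)$, and hence a group (see \cite{DJK}). Indeed, for $A\in\Gamma$ the decreasing chain of Zariski closed sets $A^j\Gamma$ stabilizes, so $A\Gamma=\Gamma$. The characteristic polynomial of $H_k$ tends to that of $P$, so $H_k\in\Gamma$ for large $k$.

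The map $A\mapsto\bar A$ is a continuous homomorphism $\Gamma\to\mathrm{GL}(\im\bar P)$. Its image is semialgebraic, so it contains a non-empty relatively open subset of its Euclidean closure \cite[Section 2.8]{BCR}. The image is thus an open subgroup of its closure, and is therefore closed.

If the homomorphism were injective, the open mapping theorem for $\sigma$-compact locally compact groups would make it a homeomorphism onto its image. Then $\bar H_k\to\bar P$ would give $H_k\to P$, which is false. So $\Gamma$ contains some $P+X$ with $X\neq0$ and $\bar X=0$. By Lemma \ref{lem:rad}(a), this is a shear.
\end{proof}

The proof below borrows three ideas. Induction on the rank through exterior powers is used for matrix semigroups in \cite{HOPW}. Invariant splittings are obtained from a gap in singular values in \cite{BG}, and are applied to the joint spectral radius in \cite{Mor}. A pigeonhole argument on prefixes and suffixes is used for nonnegative integer matrices in \cite{JPB}.

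\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\jsr(S)=1$ and that $S$ is unbounded. Let $V^*$ be any unavoidable set. We construct a resonant shear at a node of $V^*$.

\medskip
\emph{Claim 1: For some $v\in V^*$, a bounded set $F_0\subset\Sigma_v$ generates an unbounded semigroup $\Sigma_0$.}

Choose $V'\subset V$ minimal such that the products along the paths staying in $V'$ are unbounded. There is a cycle inside $V'$, so $V'$ contains a node $v\in V^*$. Consider the paths in $V'$ that do not visit $v$, except possibly at their ends. Their products are bounded, by the minimality of $V'$. In particular the simple cycles on $v$ inside $V'$ give a bounded set $F_0$. Every path in $V'$ is a succession of such cycles, preceded and followed by at most one path of the kind just considered. So $F_0$ generates an unbounded semigroup.

From now on $v$ is fixed, and bars refer to $\Sigma_v$.

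\medskip
\emph{Claim 2: There are a bounded set $F\subset\Sigma_v$, an integer $1\le r\le n$ and constants $K\ge1$, $\varepsilon>0$ as follows. Every product $W$ of $t\geq0$ elements of $F$ satisfies
\begin{equation}\label{eq:ext}
\|\ext{r}W\|\le K,\qquad\|\ext{r+1}W\|\le K(3/4)^t,
\end{equation}
and the products with $\|\ext{r}\bar W\|\ge\varepsilon$ are unbounded.}

Call an index $j$ \emph{good} if $\{A\in\Sigma_0:\|\ext{j}\bar A\|\ge\varepsilon\}$ is bounded for every $\varepsilon>0$. The index $n+1$ is good and the index $0$ is not. Choose $r$ such that $r+1$ is good and $r$ is not. The sets
$$Y=\{I\}\cup\{A\in\Sigma_0:\|\ext{r+1}\bar A\|\ge1/2\},\qquad F=\{A\in F_0Y:\|\ext{r+1}\bar A\|<1/2\}$$
are then bounded.

Read the factors of an element of $\Sigma_0$ from right to left, and start a new piece each time the running product leaves $Y$. Each completed piece lies in $F$. So the element equals $A'W$, where $A'\in Y$ and $W$ is a possibly empty product of elements of $F$. Since $r$ is not good and $Y$ is bounded, there is $\varepsilon>0$ for which the products $W$ with $\|\ext{r}\bar W\|\ge\varepsilon$ are unbounded.

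Lemma \ref{lem:rad} gives $\jsr(F)\le1$ and $\jsr(\ext{r+1}F)\le1/2$. The latter yields the second bound in \eqref{eq:ext}. It also shows that $r\ge1$, because the products of $F$ are unbounded. Computing singular values gives
$$\|\ext{2}(\ext{r}W)\|=\|\ext{r-1}W\|\,\|\ext{r+1}W\|.$$
So Lemma \ref{lem:rankone} applies to $\ext{r}F$, and yields the first bound in \eqref{eq:ext}.

\medskip
Call a product $W=B_T\cdots B_1$ of elements of $F$ \emph{heavy} if $\|\ext{r}\bar W\|\ge\varepsilon$. Write $W_{t,s}=B_t\cdots B_{s+1}$ for $0\le s\le t\le T$.

\medskip
\emph{Claim 3: There is a constant $C$ such that every heavy product admits idempotents $Q_0,\dots,Q_T$ of rank $r$ with, for $s\le t$,
\begin{equation}\label{eq:split}
\|Q_t\|\le C,\qquad W_{t,s}Q_s=Q_tW_{t,s},\qquad\|W_{t,s}(I-Q_s)\|\le C(3/4)^{t-s},
\end{equation}
and $\|\ext{r}(W_{t,s}Q_s)\|\ge\varepsilon/K^2$.}

The singular value decomposition gives $n\times r$ matrices $U_0,U_1$ with orthonormal columns and $WU_0=U_1\Delta$, where $\Delta$ is the diagonal matrix of the $r$ largest singular values of $W$. By Lemma \ref{lem:rad}(c), $\det\Delta=\|\ext{r}W\|\ge\varepsilon$. Define
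$$Q_t=W_{t,0}\,U_0\Delta^{-1}U_1^\top\,W_{T,t}.$$
This is an idempotent of rank $r$, and $W_{t,s}Q_s=Q_tW_{t,s}$. By \eqref{eq:idem} and \eqref{eq:ext}, $\|Q_t\|\le K^2/\varepsilon$.

Let $\xi_t$ be the exterior product of the columns of $W_{t,0}U_0$, which form a basis of $\im Q_t$. We have $\xi_t=(\ext{r}W_{t,s})\xi_s$, $\|\xi_0\|=1$ and $\|\xi_T\|\ge\varepsilon$. Hence $\varepsilon/K\le\|\xi_t\|\le K$. Since $\ext{r}Q_s$ fixes $\xi_s$, the last inequality of the claim follows.

Now take $z\in\Ker Q_s$ and put $z'=W_{t,s}z$, which lies in $\Ker Q_t$. Then
$$\frac{\varepsilon}{K}\dist(z',\im Q_t)\le\|\xi_t\wedge z'\|=\|(\ext{r+1}W_{t,s})(\xi_s\wedge z)\|\le K^2(3/4)^{t-s}\|z\|.$$
Moreover $\|z'\|\le\|I-Q_t\|\dist(z',\im Q_t)$. This proves the claim.

\medskip
\emph{Claim 4: There are matrices $W_k\in\Sigma_v$ and an idempotent $P$ of rank $r$ such that $\bar W_k\to\bar P$ and $\|PW_kP\|\to\infty$. Moreover, the spectral projector $\Pi_k$ of $W_k$ for its $r$ eigenvalues tending to one converges to $P$.}

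By Claim 3 and Lemma \ref{lem:rad}(b), the pairs $(Q_t,\bar W_{t,0})$ coming from heavy products lie in a fixed bounded set. Given $k\ge1$, partition this set into $m$ cells of diameter at most $1/k$, and color each time $t$ by the cell of its pair.

Suppose that $\|W_{t,s}\|\le k$ whenever $s<t$ have the same color. Jump from time $0$ to the last time of the same color, advance by one step, and repeat. No color is used twice, so $\|W\|\le(kb)^m$, where $b\ge1$ bounds the norms in $F$. Since heavy products are unbounded, one of them must have two times $s<t$ of the same color with $\|W_{t,s}\|>k$. For this product and these times, set
$$W_k=W_{t,s},\qquad Q_k^-=Q_s,\quad Q_k^+=Q_t,\qquad M_k^-=\bar W_{s,0},\quad M_k^+=\bar W_{t,0}.$$
The lengths $t-s$ tend to infinity, because $F$ is bounded. After passing to a subsequence,
$$Q_k^\pm\to P,\qquad M_k^\pm\to M,\qquad\bar W_k\to\Theta,\qquad\ext{r}W_k\to L,$$
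where $P$ is an idempotent of rank $r$. By \eqref{eq:split}, $W_k-Q_k^+W_kQ_k^-\to0$. Therefore $\|W_k-PW_kP\|=o(\|W_k\|)$, and $\|PW_kP\|\to\infty$.

Next, $\bar W_kM_k^-=M_k^+$ gives $\Theta M=M$. Heaviness, \eqref{eq:ext} and Lemma \ref{lem:rad}(c) give $\|\ext{r}M\|\ge\varepsilon/K$ and $\ext{r+1}\Theta=0$. So $\Theta$ has rank at most $r$ and is the identity on a subspace of dimension at least $r$. It is thus an idempotent of rank $r$. Consequently $r$ eigenvalues of $W_k$ tend to one and the others tend to zero, and $\Pi_k$ is defined for large $k$.

It follows that $L$ has the algebraically simple eigenvalue one, and that its other eigenvalues are zero. By Claim 3, $L$ commutes with the rank one idempotent $\ext{r}P$, and $L\,\ext{r}P\ne0$. Hence $\ext{r}P$ is the spectral projector of $L$ for the eigenvalue one. Likewise, $\ext{r}\Pi_k$ is the spectral projector of $\ext{r}W_k$ for its eigenvalue near one. Continuity of spectral projectors gives $\ext{r}\Pi_k\to\ext{r}P$.

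By \eqref{eq:idem}, the $\Pi_k$ are bounded. An idempotent of rank $r$ is determined by its $r$th exterior power, which determines its image and its kernel. So $\Pi_k\to P$. Finally, $\Pi_k$ is a polynomial in $W_k$, and $\bar\Pi_k$ is the corresponding spectral projector of $\bar W_k$. Thus $\bar\Pi_k\to\Theta$, which shows that $\bar P=\Theta$ and proves the claim.

\medskip
We can now conclude. Lemma \ref{lem:proj}, applied to $\alg_v$, shows that $P\in\alg_v$. By Lemma \ref{lem:rad}(a), the convergence $\bar W_k\to\bar P$ means that $\dist(W_k,P+\rad_v)\to0$.

The algebraic semigroups $Z(\Sigma_v(P,\delta))$ shrink as $\delta$ decreases. Since the Zariski topology is Noetherian, they equal one and the same semigroup $Z$ for all small $\delta$. For large $k$ we have $W_k\in Z$, and then $\Pi_k\in Z$ by Lemma \ref{lem:proj}. Hence $P\in Z$. Lemma \ref{lem:group}, with $H_k=PW_kP$, gives a shear $P+X\in Z$. This shear is resonant.
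\end{proof}

\subsection{Decidability of the absence of shears}\label{sub:dec}

We now show that the two middle properties in \eqref{eq:chain} can be tested. For the second one we use the \emph{lift} (see \cite[Subsection 2.3]{PMJ} and the references there)
$$\mset_\graph=\{(e_we_v^\top)\otimes A_\sigma:\ (v,w,\sigma)\in E\},$$
where $(e_v)_{v\in V}$ is the standard basis of $\reels^{|V|}$. Apart from zero, its products are the matrices $(e_we_v^\top)\otimes A_p$ with $p\in E^*_{v,w}$.

\begin{lemma}\label{lem:linear}
There is no shear at $v$ if and only if $\alg_v^n\,\rad_v\,\alg_v^n=\{0\}$, where $\alg_v^n$ is the span of the products of $n$ elements of $\alg_v$.
\end{lemma}

\begin{proof}
If $P+X$ is a shear, then $P^nXP^n=X\ne0$. For the converse, note that $\rad_v$ is the largest nilpotent ideal of $\alg_v$. So $\alg_v/\rad_v$ is zero or semisimple, and its unit lifts to an idempotent $P\in\alg_v$, possibly zero. Every $A\in\alg_v$ is then the sum of $PA$ and an element of $\rad_v$. Products of $n$ elements of $\rad_v$ vanish, by Lemma \ref{lem:rad}(a). Hence $\alg_v^n$ lies in the ideal generated by $P$. If $\alg_v^n\rad_v\alg_v^n\ne\{0\}$, it follows that $P\rad_vP\ne\{0\}$, and there is a shear.
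\end{proof}

\begin{theorem}\label{thm:dec}
Let the matrices of $\mset$ have rational entries.
\begin{enumerate}
\item[(a)] One can decide, in time polynomial in the bit size of $(\graph,\mset)$, whether the nodes without a shear form an unavoidable set.
\item[(b)] One can decide whether the nodes without an algebraic shear form an unavoidable set.
\end{enumerate}
\end{theorem}

\begin{proof}
A set is unavoidable exactly when deleting it leaves an acyclic graph. So it suffices to test one node $v$.

(a) For each node $w$, we maintain a linearly independent list of products along paths from $v$ to $w$. Start from the edges leaving $v$. Extend each retained path by every possible edge, and retain a path only if its product is independent of the list at its destination. At most $n^2|V|$ paths are retained, each of length at most $n^2|V|$. On termination the spans of the lists are stable under the edges, so the list at $v$ is a basis of $\alg_v$.

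A basis of $\rad_v$ is found by solving a linear system. Multiply it by the basis of $\alg_v$, $n$ times on each side, discarding dependent matrices after each round, and apply Lemma \ref{lem:linear}. Each matrix met in these rounds is a product of at most $2n+1$ matrices of polynomial bit size.

(b) Hrushovski, Ouaknine, Pouly and Worrell \cite{HOPW} give an algorithm computing the complex Zariski closure of the semigroup generated by a finite set of rational matrices. Apply it to $\mset_\graph$, and intersect the result with the space of matrices supported on the block $(v,v)$. Up to the zero matrix, this gives the Zariski closure $Y_v$ of $\Sigma_v$. Elimination then gives equations for the Zariski closure of $\mathbb{C}Y_v$, whose real points form $Z(\Sigma_v)$. The existence of an algebraic shear is now a first-order sentence over the reals, and is decidable by Tarski's theorem.
\end{proof}

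Part (a) does not test the hypotheses of Theorem \ref{thm:pmj} themselves. It tests, in polynomial time, a weaker hypothesis that gives the same conclusion. As in \cite{PMJ}, the equality $\jsr(S)=1$ is not part of either test.

\subsection{Comparison with the resonance of diagonal blocks}\label{sub:cms}

Consider arbitrary switching with $\jsr(S)=1$. Each irreducible diagonal block of joint spectral radius one has a Barabanov norm \cite{Bar}, which does not increase along trajectories. Two such blocks are \emph{in resonance} \cite{CMS,PJ} if one switching sequence produces, in each of them, a non-zero trajectory of constant Barabanov norm.

\begin{proposition}\label{prop:cms}
If an arbitrary switching system with $\jsr(S)=1$ has a resonant shear, then two of its irreducible diagonal blocks are in resonance.
\end{proposition}

\begin{proof}
Let $P+X$ be the shear, and let $\{0\}=\mathcal{F}_0\subset\mathcal{F}_1\subset\cdots$ be the invariant flag defining the blocks. Suppose that $\bar P$ is non-zero only on the block $i$. Then $\im P\subset\mathcal{F}_i$ and $P\mathcal{F}_{i-1}=\{0\}$. As $X\mathcal{F}_i\subset\mathcal{F}_{i-1}$, we get $PXP=0$, a contradiction. So $\bar P$ has non-zero fixed vectors in two distinct blocks.

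Since the shear is resonant, there are products $W_k$ with $\bar W_k\to\bar P$. Since $\bar P$ is idempotent, we may pass to a subsequence and to powers so that their lengths tend to infinity. Both blocks thus have joint spectral radius one. Along the switching sequence of $W_k$, the Barabanov norms of the two fixed vectors do not increase, and their total decrease tends to zero. A diagonal extraction gives an infinite switching sequence along which both norms are constant.
\end{proof}

The map $A\mapsto(e_ve_v^\top)\otimes A$ sends $\rad_v$ into the radical of the lift, and a resonant shear at $v$ to a resonant shear of the lift. So Theorem \ref{thm:main} also covers every constrained system whose lift satisfies the non-resonance criterion of \cite{CMS}. By Example \ref{ex:strict}, it covers strictly more.

\section{Converse results}\label{sec:conv}

\subsection{Systems with a spectral gap}

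\begin{definition}[Spectral gap]
A system with $\jsr(S)=1$ has a \emph{spectral gap} if there is $q\in(0,1)$ such that no cycle product has an eigenvalue of modulus in $(q,1)$.
\end{definition}

Integer systems with $\jsr(S)=1$ have a spectral gap, because the product of the non-zero eigenvalues of an integer matrix is a non-zero integer. So do the systems whose diagonal blocks have dominant products in the sense of \cite{PJ}, whatever the number of blocks or of leading eigenvalues. Under a spectral gap, our condition is exact.

\begin{theorem}\label{thm:gap}
Let $S$ have $\jsr(S)=1$ and a spectral gap. Then $S$ is bounded if and only if no node has a resonant shear. If the matrices have integer entries, this is also equivalent to no node having an algebraic shear.
\end{theorem}

\begin{proof}
Both conditions are sufficient by Theorem \ref{thm:main}. Assume that $S$ is bounded. In the integer case $\Sigma_v$ is finite, so $Z(\Sigma_v)$ is a finite union of lines. It cannot contain a shear, whose powers are pairwise non-proportional.

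In the general case, suppose that $P+X$ is a resonant shear at $v$. The Euclidean closure $\mathcal{C}$ of $\Sigma_v$ is a compact semigroup whose eigenvalue moduli lie in $[0,q]\cup\{1\}$. By compactness, $\mathcal{C}$ contains some $B\in P+\rad_v$. The eigenvalues of $B$ lie in $\{0,1\}$ and its powers are bounded. So $Q=B^n$ is an idempotent in $\mathcal{C}$, and $\bar Q=\bar P$.

For $A\in\alg_v$, let $T(A)$ be the restriction of $QAQ$ to $\im Q$, and let $d(A)=|\det T(A)|$. Up to sign, $d(A)$ is a coefficient of the characteristic polynomial of $QAQ$, so it depends only on $\bar A$. We have $d(QA)=d(AQ)=d(A)$, and $d(\mathcal{C})\subset[0,q]\cup\{1\}$. By uniform continuity there is $\delta>0$ such that
$$|d(WA)-d(A)|<1-q\qquad\text{for all }A,W\in\mathcal{C}\text{ with }\dist(W,Q+\rad_v)<\delta.$$
For such $W$, the equality $d(A)=1$ therefore implies $d(WA)=1$. Since $Q+\rad_v=P+\rad_v$, induction from $A=Q$ shows that $d=1$ on $\Sigma_v(P,\delta)$.

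The set $\{T(A):A\in\mathcal{C},\ d(A)=1\}$ is a compact subsemigroup of $\mathrm{GL}(\im Q)$. It is thus a compact group, and it preserves an inner product. With adjoints taken for this inner product, $T(A)^*T(A)$ is a scalar map for all $A\in\Sigma_v(P,\delta)$. This property is given by homogeneous quadratic equations, so it also holds for $A=P+X$ and for $A=(P+X)^2$. For these two matrices $T(A)$ is unipotent, because $\bar A=\bar Q$. A unipotent multiple of an isometry is the identity.

Hence $QYQ=0$, where $Y=(P+X)^2-(P+X)=X(P+X)$. Since $Y=PYP$, we get $(PQP)Y(PQP)=0$. Both $PQP$ and $P+X$ are unipotent on $\im P$, hence invertible there. So $Y=0$ and then $X=0$, a contradiction.
\end{proof}

\begin{example}\label{ex:last}
Arbitrary switching on $\{I,J/2\}$, with $J$ as in Example \ref{ex:limit}, is bounded and has a spectral gap. So it has no resonant shear, although $J$ is an algebraic shear.
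\end{example}

\subsection{Optimality among conditions on identities}

Say that two systems \emph{have the same identities} if they have the same dimension, the same nodes, and the same set $Z(\Sigma_v)$ at every node $v$. Their edges and matrices may differ. The next result shows that no sufficient condition depending only on these data is weaker than the absence of algebraic shears.

\begin{theorem}\label{thm:opt}
A system $S$ has no algebraic shear at any node if and only if every system $S'$ with the same identities as $S$ and with $\jsr(S')=1$ is bounded.
\end{theorem}

\begin{proof}
The set $Z(\Sigma_v)$ determines $\alg_v$, $\rad_v$ and the algebraic shears at $v$. So the direct implication follows from Theorem \ref{thm:main}.

Conversely, let $P+X$ be an algebraic shear at $v$. Build $S'$ by multiplying all matrices of $S$ by a small $\tau>0$ and adding a loop at $v$ that carries $P+X$. Scaling does not change the identities. By \eqref{eq:prod}, neither does the new loop. The powers of $P+X$ make $S'$ unbounded, and they show that $\jsr(S')\ge1$.

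Let $F=\{P+X\}\cup\{\tau^{|c|}A_c:c\in E^*_{v,v}\}\subset\alg_v$, where the cycles are those of $S$. Choose a vector norm for which the idempotent $\bar P$ has operator norm one. For small $\tau$, the set $F$ is bounded and all elements of $\bar F$ have operator norm at most one. Then $\jsr(F)\le1$ by Lemma \ref{lem:rad}(c).

We may also assume that $\tau\|A_\sigma\|\le1$ for every mode $\sigma$ of $S$. The product along a path of length $t$ in $S'$ then consists of at most $t$ elements of $F$, placed between two matrices of norm at most one. Hence $\jsr(S')=1$.
\end{proof}

\section{Conclusion}

When its constrained joint spectral radius equals one, an unbounded switching system has a resonant shear on every unavoidable set of nodes. This single obstruction accounts for the criteria based on irreducibility and on non-resonance, and it characterizes unboundedness under a spectral gap. For rational matrices, algebraic shears can be detected by an algorithm, and shears can be detected in polynomial time.

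We do not claim that the absence of resonant shears is necessary without a spectral gap, or that it is decidable. We also leave open the complexity of detecting algebraic shears. By Theorem \ref{thm:gap}, a polynomial time algorithm for that problem would decide in polynomial time the boundedness of integer systems with $\jsr(S)=1$.

\end{document}
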